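# Risk Set Balancing for Censored Dimension Reduction: Finite-Sample Confidence Regions and a Criterion for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on the central subspace of a right censored failure time when neither the censoring distribution nor the covariate distribution is smooth. The hazard, as a function of the indices, lies in a convex symmetric class of differentiable functions with fat-shattering dimension $v(\epsilon)$. We construct counting process estimating equations whose weights balance this class within each risk set. If $\epsilon^2v(\epsilon)\to0$, the estimator is uniformly asymptotically normal, and it is semiparametrically efficient when the class has dense span. The condition is necessary for uniform asymptotic normality, and boundedness of $\epsilon^2v(\epsilon)$ is necessary and sufficient for uniform root-$n$ consistency. The condition holds in every structural dimension for some nonparametric classes with only two derivatives. We also construct a confidence region that has at least its nominal coverage at every sample size, without any identifiability or rank condition, and is asymptotically the efficient Wald ellipsoid.

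**Keywords:** Sufficient Dimension Reduction; Survival Analysis; Balancing Weights; Finite-Sample Inference; Semiparametric Efficiency.

## 1 Introduction

Sufficient dimension reduction looks for a few linear combinations of a covariate $X\in\mathbb R^p$ that carry all of its information about an outcome. For a failure time $T$, this amounts to the hazard model
$$\lambda(t\mid X)=g(t,B^\top X),\tag{1}$$
where $B$ is a $p\times d$ matrix, $d<p$, and $g$ is unknown. The smallest column space of such a $B$ is the central subspace. For uncensored data its estimation goes back to Li (1991), and the efficiency theory is due to Ma and Zhu (2013).

For censored data, the methods of Li et al. (1999) and Xia et al. (2010) smooth in $p$ dimensions at some stage. Sun et al. (2017) avoid this with counting process estimating equations, and their Theorem 1 states asymptotic normality. It assumes two bounded derivatives of the failure density, the index density and the conditional mean of the censoring survival function. It also assumes uniform rates for an estimated risk set mean and its derivative. Zhao et al. (2022) attain the efficiency bound, with four derivatives of similar quantities in their preprint version. Huang and Chan (2020) estimate $d$ together with the subspace. To our knowledge these are the strongest results for the model. They are limit theorems at a fixed law, they smooth quantities that involve the censoring and covariate distributions, and they give only sufficient conditions.

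This paper improves on them in three ways. First, we prove uniform asymptotic normality and efficiency with no smoothness of the censoring or covariate distribution. Smoothness of the hazard beyond one continuous derivative is replaced by a complexity condition, which can hold for any $d$. Second, we show that this condition is necessary, and we also characterize root-$n$ consistency. Last, we replace the normal approximation by a finite-sample coverage guarantee at no asymptotic cost. The guarantee holds even when the information is singular or $d$ is overspecified. In exchange, we need bounded covariates and a specified class for the hazard. The limit theorems also need a hazard bounded away from zero.

Several ideas come from earlier work. For linear functionals, Hirshberg and Wager (2021) obtain efficiency by balancing a Donsker class, and Gu et al. (2026) extend balancing to black-box learners. Armstrong et al. (2020) use the residual of a constrained regression as an instrument. Mou et al. (2022) use the fat-shattering dimension in semiparametric lower bounds, and our converse uses sign mixtures as in Robins et al. (2009). Our region inverts a test as in Anderson and Rubin (1949), and completes the variance of a martingale as in Bolthausen (1982). Romano and Wolf (2000) combine finite-sample validity with efficiency for a bounded mean. The added difficulties here are that the parameter lies inside the unknown function and that the weights depend on earlier failures.

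## 2 Proposed methods

### 2.1 The model and its efficient score

Let $C$ be the censoring time, $N(t)=1(T\le t,T\le C)$ and $Y(t)=1(T\wedge C\ge t)$. We observe independent copies of $(X,N,Y)$ on $[0,\tau]$, and time integrals are over this interval. Write $X=(U^\top,W^\top)^\top$ with $U\in\mathbb R^d$. As in Sun et al. (2017), take $B=(I_d,B_\ell^\top)^\top$ and $\beta=\mathrm{vec}(B_\ell)$. The parameter lies in a compact set $\Theta\subset\mathbb R^q$, where $q=d(p-d)$. Let $Z_b$ be the index at $b\in\Theta$, and put $Z=Z_\beta$ and $\lambda=g(t,Z)$.

Let $\mathcal F$ be a convex, symmetric class of functions on $\mathbb R^d$ whose restriction to each cube is compact in the $C^1$ norm. The model $\mathcal M$ consists of all laws such that:

- $T$ and $C$ are independent given $X$;
- $W$ lies in a given ball, and $Z_b$ lies in a given cube $\mathcal Z$ for all $b\in\Theta$;
- (1) holds on $[0,\tau]$, with $g$ measurable and $g(t,\cdot)\in\mathcal F$.

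Let $\omega$ be a concave modulus of continuity for the gradients of $\mathcal F$ on $\mathcal Z$, chosen so that $\omega(x)\ge x$. Let $v(\epsilon)$ be the largest $k$ for which there are $z_1,\dots,z_k\in\mathcal Z$ with
$$[-\epsilon,\epsilon]^k\subset\{(f(z_1),\dots,f(z_k)):f\in\mathcal F\}.$$
For convex symmetric classes this is the fat-shattering dimension. Our results depend on
$$\kappa=\limsup_{\epsilon\to0}\epsilon^2v(\epsilon).$$

Define $D=\nabla_zg(t,Z)\otimes W$, $\bar D=E\{D\mid Z,Y(t)=1\}$ and $e=D-\bar D$. With $dM=dN-Y\lambda\,dt$, the efficient score and information for an unrestricted $g$ are (Zhao et al., 2022)
$$\int\frac e\lambda\,dM,\qquad \mathcal I=E\int\frac{ee^\top}{\lambda}Y(t)\,dt.\tag{2}$$

### 2.2 Balancing within risk sets

The mean $\bar D$ involves the censoring distribution, so it need not be estimable at any given rate. We instead choose residuals that are nearly orthogonal, in the sample, to every possible hazard.

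Fix $\lambda_*>0$. Choose $A$ such that $\lambda_*$, $|f(z)|$ and $|\nabla f(z)||W|$ are at most $A/4$ for all $f\in\mathcal F$ and $z\in\mathcal Z$. Given pilot estimates $(\tilde g,\tilde\beta)$, put
$$\tilde\lambda=\max\{\tilde g(t,Z_{\tilde\beta}),\lambda_*\},\qquad \tilde D=\nabla_z\tilde g(t,Z_{\tilde\beta})\otimes W,\qquad \langle\phi\rangle_t=\frac1n\sum_{i=1}^n\frac{Y_i(t)\phi_i}{\tilde\lambda_i(t)}.$$
We use the Huber loss on $\mathbb R^q$ and its gradient,
$$\rho(x)=\max_{|u|\le A}(u^\top x-|u|^2/2),\qquad\psi(x)=x\min(1,A/|x|).$$
For $R\ge1$, let $\mathcal H_R$ be the compact convex set of functions $h:\mathcal Z\to\mathbb R^q$ such that $a^\top h\in R\mathcal F$ whenever $|a|\le1$. For each $t$, $b$ and $R$, define
$$\hat h\in\arg\min_{h\in\mathcal H_R}\langle\rho\{\tilde D-h(Z_b)\}\rangle_t,\qquad w_i=\psi\{\tilde D_i-\hat h(Z_{b,i})\}.\tag{3}$$
The estimating function and its two associated matrices are
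$$S(b,R)=\frac1n\sum_i\int\frac{w_i}{\tilde\lambda_i}\,dN_i,\qquad J(b,R)=\int\langle w\tilde D^\top\rangle_t\,dt,\qquad V(b,R)=\int\langle ww^\top\rangle_t\,dt.$$

We will see that the compensator of $S(\beta,R)$ has norm at most $K_0/R$, where $K_0=\tau A^2/(4\lambda_*)$. The bias is therefore negligible when $R/\sqrt n\to\infty$. The condition $\kappa=0$ allows such a radius without overfitting in (3).

## 3 Implementation and Algorithm

We reserve a pilot sample of size $n_0$, with $n_0/\log n\to\infty$ and $n_0/n\to0$, and write $n$ for the size of the remaining sample. Let $m_n>1$ and $R_n=m_n\sqrt n$. Let $\Theta_n$ and $\Theta_n^*$ be maximal subsets of $\Theta$ with separations $n^{-1/2}$ and $R_n^{-1}$. Write $b'$ and $b^*$ for their respective nearest points to $b$.

**Algorithm 1 (estimator).**

1. Split $(0,\tau]$ into $\lceil\log n\rceil$ equal left-open intervals. Let $(\tilde g,\tilde\beta)$ minimize the pilot average of $\int f(t,Z_b)^2Y(t)\,dt-2\int f(t,Z_b)\,dN$, over $b\in\Theta$ and $\mathcal F$-valued step functions $f$ on these intervals.
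2. For $b\in\Theta_n$ and each $t$, let $\hat f\in\mathcal F$ minimize $\sum_iY_i(t)\{\tilde\lambda_i-f(Z_{b,i})\}^2$. Compute
$$S_0(b)=\frac1n\sum_i\int\{\tilde\lambda_i-\hat f(Z_{b,i})\}\{dN_i-Y_i\hat f(Z_{b,i})\,dt\},$$
$$Q(b)=S_0(b)_++\max_{R\in\{1,2,4,\dots\},\,R\le\sqrt n}\{|S(b,R)|-2K_0/R\}_+.$$
3. Let $\bar\beta$ minimize $Q$ over $\Theta_n$. Evaluate $S,J,V$ at $(\bar\beta,R_n)$, and return $\hat\beta=\bar\beta+J^{-1}S$ and $\hat\Sigma=J^{-1}VJ^{-1}$. If $V$ is singular, return $\bar\beta$ and $I_q$.

The last step is Le Cam's one-step correction of a discretized estimator. Step 2 uses several radii because a fit with a large radius may absorb the signal against a distant $b$.

For the confidence region, let $\tilde\Sigma$ be the variance estimate from running Algorithm 1 on the pilot sample alone, or $I_q$ if that sample is too small. Put
$$\eta_n=\frac{A\|\tilde\Sigma\|^{1/2}}{\lambda_*\sqrt n},\qquad \zeta_n=\frac{2K_0\|\tilde\Sigma\|^{1/2}}{m_n},\qquad K_1=K_0+\frac2{\tau\lambda_*}+\frac{\tau A^2}8+\frac A2.$$
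Write $\|\phi^{(k)}\|$ for the supremum of the absolute $k$th derivatives of $\phi$ along unit vectors.

**Algorithm 2 (confidence region of level $1-\alpha$).**

1. Draw $G\sim N(0,I_q)$ independently of the data.
2. For $b\in\Theta_n^*$, take the weights (3) with $R=R_n$. Moving forward in time, set
$$H_i(t)=n^{-1/2}\Pi(t)\tilde\Sigma^{1/2}\frac{w_i}{\tilde\lambda_i},\qquad \Omega(t)=I_q-\sum_i\int_0^tH_iH_i^\top dN_i,$$
where $\Pi(t)$ projects onto the eigenvectors of $\Omega(t-)$ with eigenvalue at least $\eta_n^2$. Put $\mathcal T(b)=\sum_i\int H_i\,dN_i+\Omega(\tau)^{1/2}G$.
3. Let $\varrho_n$ be the infimum of those $\varrho$ for which some bounded $C^3$ function $\phi(x)\ge1(|x|>\varrho)$ satisfies
$$E\phi(G)+\zeta_n\|\phi'\|+n\eta_n^3\|\phi'''\|\le\alpha(1-1/m_n).$$
4. Return $\mathcal C_n=\{b\in\Theta:\ Q(b')\le K_1m_n/(\alpha\sqrt n),\ |\mathcal T(b^*)|\le\varrho_n\}$.

Since $|H_i|\le\eta_n$ and $H_i$ lies in the range of $\Pi$, the matrix $\Omega(t)$ stays positive semidefinite.

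## 4 Asymptotic Normality

Write $\|\phi\|_P^2=E\int\phi^2Y(t)\,dt$. We call a family $\mathcal P\subset\mathcal M$ *regular* if it satisfies the following assumptions.

**Assumption 1.** The hazards satisfy $\lambda\ge\lambda_*$. If $g_k$ is obtained by averaging $g$ over each of $k$ equal time intervals, then $\sup_{\mathcal P}\|g_k(t,Z)-\lambda\|_P\to0$ as $k\to\infty$.

**Assumption 2.** The smallest eigenvalue of $\mathcal I$ is bounded away from zero on $\mathcal P$. For every $r_0>0$,
$$\inf_{\mathcal P}\ \inf_{|b-\beta|\ge r_0}\int\min_{f\in\mathcal F}E\big[Y(t)\{f(Z_b)-\lambda\}^2\big]\,dt>0.$$

**Assumption 3.** There are $K<\infty$ and $\gamma\in(0,1]$ such that, for all $P\in\mathcal P$, $t\le\tau$ and $f\in\mathcal F$,
$$E\{Y(t)|\nabla f(Z)|\}\le K\omega\big([E\{Y(t)|f(Z)|\}]^\gamma\big).$$

For a single law, the approximation in Assumption 1 holds for every measurable $g$. Assumption 2 then says only that $\beta$ is identified and $\mathcal I$ is nonsingular. Assumption 3 says that the values of a function determine its gradient. It follows from the bounded index density assumed by Sun et al. (2017).

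**Lemma 1.** *If the densities of $Z$ are uniformly bounded, Assumption 3 holds with $\gamma=1/4$, whatever the censoring distribution.*

When $\kappa=0$, we can choose $m_n\to\infty$, depending only on the model, so that
$$m_n^2\sup_{\epsilon\le n^{-1/2}}\epsilon^2v(\epsilon)\to0,\qquad m_n^{2q+2}\,\omega(n^{-a})\to0\ \text{ for every }a>0.\tag{4}$$
A limit is *uniform* if it holds along every sequence of laws in $\mathcal P$.

**Theorem 1 (Asymptotic normality).** *Let $\mathcal P$ be regular.*

*(a) If $\kappa<\infty$, then $\bar\beta-\beta=O_p(n^{-1/2})$ uniformly.*

*(b) If $\kappa=0$ and (4) holds, then, uniformly, $\hat\Sigma=O_p(1)$ and*
$$\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,I_q),\qquad\frac{\sqrt n\,a^\top(\hat\beta-\beta)}{(a^\top\hat\Sigma a)^{1/2}}\xrightarrow{d}N(0,1)\quad(a\ne0).$$

*(c) If in addition the span of $\mathcal F$ is dense in the continuous functions on $\mathcal Z$, then at each $P\in\mathcal P$ we have $\hat\Sigma\to\mathcal I^{-1}$ in probability and*
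$$\sqrt n(\hat\beta-\beta)=\mathcal I^{-1}n^{-1/2}\sum_i\int\frac{e_i}{\lambda_i}\,dM_i+o_p(1).$$

**Theorem 2 (Necessity).** *Suppose that $\mathcal F$ contains all affine functions with sufficiently small coefficients, and that $\kappa>0$ on some cube. Then there is a regular family, in a model with a larger cube, with the following properties.*

*(a) If $\kappa=\infty$, no estimator is uniformly root-$n$ consistent.*

*(b) No statistics $\check\beta_1$ and $\check\sigma>0$ satisfy both $\check\sigma=O_p(1)$ and $\sqrt n(\check\beta_1-\beta_1)/\check\sigma\xrightarrow{d}N(0,1)$ uniformly.*

For such $\mathcal F$, uniform root-$n$ asymptotic normality is thus attainable over every regular family **if and only if** $\kappa=0$ on every cube. Uniform root-$n$ consistency is attainable if and only if $\kappa<\infty$ on every cube.

The first part of the next theorem needs none of Assumptions 1–3 and no condition on $\kappa$.

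**Theorem 3 (Finite-sample inference).**

*(a) For every $n$ and every $P\in\mathcal M$, $\mathrm{pr}(\beta\in\mathcal C_n)\ge1-\alpha$.*

*(b) Let $\mathcal W_n(x)=\{b\in\Theta:n(b-\hat\beta)^\top\mathcal I(b-\hat\beta)\le x\chi^2_{q,1-\alpha}\}$. Under the conditions of Theorem 1(c), for every $\epsilon\in(0,1)$,*
$$\mathrm{pr}\{\mathcal W_n(1-\epsilon)\subset\mathcal C_n\subset\mathcal W_n(1+\epsilon)\}\to1.$$

## 5 Examples

**Example 1.** For a Hölder ball of order $s>1$, $v(\epsilon)\asymp\epsilon^{-d/s}$. Disjoint bumps give the lower bound. Piecewise polynomials give the upper bound, since $v(\epsilon)$ cannot exceed the dimension of a linear space that approximates $\mathcal F$ uniformly within $\epsilon/2$. Hence $\kappa=0$ exactly when $s>d/2$, and then $m_n=\log n$ satisfies (4).

**Example 2.** Take $d=3$ and let the gradients have modulus $x^{1/2}/\log(1/x)$ near zero. The same calculation gives $v(\epsilon)\asymp\epsilon^{-2}/\log^2(1/\epsilon)$. Thus $\kappa=0$, although the entropy integral diverges.

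The next result covers large $d$. Let $\mathcal N(x)$ be the covering number of a class $\mathcal D$ in the supremum norm on $\mathcal Z$.

**Proposition 1.** *If $\mathcal F$ is the closed convex symmetric hull of $\mathcal D$ and $\int_0^1\{\log\mathcal N(x)\}^{1/2}dx<\infty$, then $\kappa=0$.*

**Example 3.** Let $\mathcal D$ consist of the functions $\phi(a^\top z)$ with $|a|\le1$ and $|\phi|,|\phi'|,|\phi''|\le L$. Then $\log\mathcal N(x)=O(x^{-1/2})$. The hull contains projection pursuit hazards with infinitely many terms. It also contains all mixtures $\int\cos\{\xi^\top z+\theta(\xi)\}\mu(d\xi)$ with $\int(1+|\xi|^2)\,d|\mu|\le L$, a class of the type studied by Barron (1993). Its span is dense, so Theorems 1 and 3 apply in full for every $d$, although its members need not have a third derivative.

## 6 Discussion

When censoring and covariates are unrestricted, $\kappa$ separates three cases: uniform normal inference, root-$n$ estimation without it, and no root-$n$ estimation. The converse uses irregular laws whose indices have no bounded density. It does not exclude normality for $\kappa>0$ under the smooth censoring and covariate distributions of earlier work.

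Our results are theoretical. Problem (3) is convex, but the grid search over $b$ is expensive unless $q$ is small. The region $\mathcal C_n$ is randomized and may be very conservative at moderate $n$. We have not addressed the choice of $\mathcal F$ or $d$ from the data.

# Supplementary Material

The law $P$ may vary with $n$ unless stated otherwise. Positive constants $K$ and $c$ depend only on the model and the family, and may change between lines. We write $r=|b-\beta|$, $Y=Y(t)$, and $\mathbb P_n$ for the empirical measure of the main sample. When $P$ is applied to a fitted function, that function is held fixed.

All minimizers are chosen measurably. They depend on the main sample only through the covariates and the current risk set, so they are predictable once the pilot sample and covariates are included in the initial sigma-field.

## A Properties of the Weights

**Lemma 2.** *For all $t,b,R$, and with $h,\hat h$ evaluated at $Z_b$:*

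1. $|\langle wf(Z_b)\rangle_t|\le K_0/(\tau R)$ *for* $f\in\mathcal F$;
2. $J$ *is symmetric and* $J\succeq V$;
3. $\mathbb P_nY|\hat h|\le K$;
4. $\langle\rho(\tilde D-h)-\rho(\tilde D-\hat h)\rangle_t\ge\frac12\langle|\psi(\tilde D-h)-w|^2\rangle_t$ *for* $h\in\mathcal H_R$.

*Proof.* The first-order condition for (3) is
$$\langle w^\top h\rangle_t\le\langle w^\top\hat h\rangle_t\qquad(h\in\mathcal H_R).\tag{5}$$
Since $\psi(x)^\top x\ge0$, the right side is at most $\langle w^\top\tilde D\rangle_t\le K_0/\tau$. Taking $h=Raf$ for unit vectors $a$ proves part 1.

Let $\Gamma=\langle\hat hw^\top\rangle_t$. For every orthogonal $O$ we have $O\hat h\in\mathcal H_R$, so $\mathrm{tr}(O\Gamma)\le\mathrm{tr}\,\Gamma$. The trace of $\Gamma$ therefore equals the sum of its singular values, which makes $\Gamma$ symmetric and positive semidefinite. Part 2 follows because $\psi(x)x^\top\succeq\psi(x)\psi(x)^\top$.

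For part 3, compare $\hat h$ with $h=0$ and use $\rho(x)\ge A|x|-A^2/2$. Finally, strong concavity gives
$$u^\top x-|u|^2/2\le\rho(x)-|u-\psi(x)|^2/2\qquad(|u|\le A).\tag{6}$$
Take $u=w$ and $x=\tilde D-h$, and apply (5), to get part 4. ∎

Define
$$\xi(b,R)=\frac1n\sum_i\int\frac{w_i}{\tilde\lambda_i}\,dM_i,\qquad\pi_n=\int\mathbb P_nY(|\tilde D-D|+|\tilde\lambda-\lambda|)\,dt.$$
Then $S-\xi=\int\langle w\lambda\rangle_t\,dt$. The difference $\lambda-g(t,Z_b)$ is bounded by $Ar/4$ and equals $D^\top(\beta-b)+O\{r\omega(r)\}$. Lemma 2(1) gives
$$\int|\langle w\lambda\rangle_t|\,dt\le K_0(R^{-1}+r),\tag{7}$$
$$|S-\xi-J(\beta-b)|\le K_0/R+Kr\{\omega(r)+\pi_n\}.\tag{8}$$
Here $S,\xi,J$ are evaluated at $(b,R)$. Inequality (8) also holds with all three integrals stopped at any time $t$, which we indicate by a subscript.

## B Proofs of Asymptotic Results

### B.1 Auxiliary lemmas

Except in Lemma 8(i), the family is assumed regular.

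**Lemma 3.** $\pi_n=o_p(1)$.

*Proof.* The pilot criterion has mean $\|f(t,Z_b)-\lambda\|_P^2-\|\lambda\|_P^2$. For each $\epsilon$, its candidates have a uniform $\epsilon$-net of log cardinality $O(\log n)=o(n_0)$. By Hoeffding's inequality the criterion converges uniformly to its mean. Time averages of $g$ are candidates, so Assumption 1 gives $\|\tilde g(t,Z_{\tilde\beta})-\lambda\|_P=o_p(1)$.

Assumption 2 now gives $\tilde\beta-\beta=o_p(1)$, and hence $\|(\tilde g-g)(t,Z)\|_P=o_p(1)$. Apply Assumption 3 to $(\tilde g-g)/2$ and integrate over $t$ by Jensen's inequality. With equicontinuity of the gradients, this shows that the mean of $\pi_n$ given the pilot sample is $o_p(1)$. ∎

**Lemma 4.** *Fix $L\ge1$. Let $\phi(t,x,y)$ be bounded by $L$, $L$-Lipschitz in $y\in\mathbb R^q$, and unchanged when the coordinates of $y$ are truncated to $[-L,L]$. Put*
$$\mathcal E(R)=\int\sup_{h\in\mathcal H_R}|(\mathbb P_n-P)Y\phi\{t,X,h(Z)\}|\,dt.$$
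*If $\kappa<\infty$, then for each $\epsilon_0>0$ there is $c_2\in(0,1]$ with $\mathrm{pr}\{\mathcal E(c_2\sqrt n)\le\epsilon_0\}\to1$. Under (4), $\mathcal E(R_n)=o_p(1)$.*

*Proof.* We use Theorem 1 of Mendelson and Vershynin (2003). It states that a class bounded by 1 has $L_2(\mu)$ covering number at most $(2/\epsilon)^{K\,\mathrm{vc}(c\epsilon)}$, for every probability measure $\mu$ and $0<\epsilon<1$, with absolute constants. Here $\mathrm{vc}(x)$ is the largest size of a set admitting a function $l$ such that, for each subset, some member of the class is at least $l+x$ on the subset and at most $l$ on the rest.

Suppose that the truncation of $R\mathcal F$, divided by $L$, shatters $z_1,\dots,z_k$ in this sense. Taking half-differences gives, for each sign vector $\sigma$, an $f\in\mathcal F$ with $\sigma_jf(z_j)\ge x/(2R)$ for all $j$. By convex separation, $k\le v\{x/(2R)\}$. Covering each coordinate of $h$ and symmetrizing therefore yields
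$$E\mathcal E(R)\le K\epsilon+K\big[\{1+v(c\epsilon/R)\}\log(2/\epsilon)/n\big]^{1/2}.$$
Bounded differences give $\mathrm{var}\,\mathcal E(R)\le K/n$. Fix a small $\epsilon$, and then either choose $c_2$ small or apply (4). ∎

**Lemma 5.** *If $\kappa<\infty$, there are $c_1>0$ and $c_2\in(0,1]$ such that, with probability tending to one, $V(\beta,R)\succeq2c_1I_q$ for all $R\le c_2\sqrt n$. Under (4) this extends to $R=R_n$.*

*Proof.* Let $\chi(y)=\min\{1,(2-|y|/L)_+\}$. For some $c_L>0$,
$$\psi(D-y)\psi(D-y)^\top\succeq c_L\chi(y)(D-y)(D-y)^\top.$$
For any $h=h(Z)$, conditioning on $Z$ and $Y=1$ gives
$$PY\chi(h)(D-h)(D-h)^\top\succeq PYee^\top-A^2PY\{1-\chi(h)\}I_q.$$
Moreover $\int PYee^\top dt\succeq\lambda_*\mathcal I$, and $\mathbb P_nY\{1-\chi(\hat h)\}\le K/L$ by Lemma 2(3).

Let $\mathcal E$ be the sum of the errors in Lemma 4 for $1-\chi(y)$ and the entries of $\chi(y)(D-y)(D-y)^\top$. The smallest eigenvalue of $V(\beta,R)$ is then at least $(4c_L/A)(c-K/L-K\mathcal E)-K\pi_n$. Choose $L$ large, and apply Lemmas 3 and 4. The bound is simultaneous in $R$ because the sets $\mathcal H_R$ are nested. ∎

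Partition $\mathcal Z$ into cubes $\mathcal Q$ of side $s_n\asymp n^{-1/(2d+2)}$, and put
$$\Delta=s_n+\sum_{\mathcal Q}\sup_t|(\mathbb P_n-P)Y(t)1(Z\in\mathcal Q)|.$$
Then $\Delta\le K$, and the Dvoretzky–Kiefer–Wolfowitz inequality gives $E\Delta\le s_n+Ks_n^{-d}n^{-1/2}\le Ks_n$. Approximation by constants on the cubes gives, for all $t$ and $f\in\mathcal F$,
$$\big|(\mathbb P_n-P)Y|f(Z)|\big|\le K\Delta,\qquad\big|(\mathbb P_n-P)Y|\nabla f(Z)|\big|\le K\omega(\Delta).\tag{9}$$

**Lemma 6.** *For all $t,b,R$,*
$$\mathbb P_nY|w(b,R)-w(\beta,R)|^2\le KRr\,\omega\{(R^{-1}+r+\Delta)^\gamma\}.$$

*Proof.* Write $\bar\omega$ for the last factor, and $\hat h_b,\hat h_\beta$ for the two minimizers. Let $h$ be either one, and let $f\in\mathcal F$ be a coordinate of $h/R$. Lemma 2(3) and (9) give $PY|f(Z)|\le K(R^{-1}+r+\Delta)$. Assumption 3 and (9) then give $\mathbb P_nY|\nabla f(Z)|\le K\bar\omega$. By Taylor expansion,
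$$\mathbb P_nY|h(Z_b)-h(Z)|\le KRr\bar\omega.$$
Since $\rho$ is Lipschitz, $\hat h_b$ minimizes the criterion at $\beta$ up to $KRr\bar\omega$. Lemma 2(4) gives the desired bound for the distance between $\psi\{\tilde D-\hat h_b(Z)\}$ and $w(\beta,R)$. Since $\psi$ is bounded and Lipschitz, the last display gives the same bound for its distance from $w(b,R)$. ∎

Without smoothness, the weights need not approach $e$ uniformly over $\mathcal P$. The next lemma shows that their variance is nevertheless asymptotically nonrandom given the pilot sample.

**Lemma 7.** *Under (4), $J(\beta,R_n)$ and $V(\beta,R_n)$ differ by $o_p(1)$ from their conditional means $J^\circ$ and $V^\circ$ given the pilot sample.*

*Proof.* Condition on the pilot sample and fix $t$. Let $\phi(u,X)$ be an entry of $u\tilde D^\top$ or $uu^\top$. For $0\le\theta\le1$, define
$$l_\theta(X,y)=\max_{|u|\le A}\{u^\top(\tilde D-y)-|u|^2/2+\theta\phi(u,X)\},\qquad\Psi_\theta=\min_{h\in\mathcal H_{R_n}}\langle l_\theta\{X,h(Z)\}\rangle_t.$$
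Inserting $u=w$ and using (5) bounds $\Psi_\theta$ from below. Inserting $h=\hat h$ and using (6), with the Lipschitz property of $\phi$, bounds it from above. The result is
$$0\le\Psi_\theta-\Psi_0-\theta\langle\phi(w,X)\rangle_t\le K\theta^2.\tag{10}$$

Since $\big|l_\theta(X,y)-A|y|\big|\le K$, the minimizer $h_\theta$ satisfies $\mathbb P_nY|h_\theta|\le K$. By (9), $PY|h_\theta|^2\le KR_n(1+R_n\Delta)$. Replacing one observation by an independent copy, marked by primes, increases $\Psi_\theta$ by at most $K\{1+Y'|h_\theta(Z')|\}/n$. The one-sided Efron–Stein inequality gives
$$\mathrm{var}\,\Psi_\theta\le K(R_n+R_n^2s_n)/n\to0,$$
because (4) implies $m_n=o(n^a)$ for all $a>0$.

By (10), the mean absolute deviation of $\langle\phi(w,X)\rangle_t$ is at most $K\theta+o(1)/\theta$, uniformly in $t$ and the pilot sample. Integrate over $t$, and let $n\to\infty$ and then $\theta\to0$. ∎

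**Lemma 8.** *(i) For every $P\in\mathcal M$, $EQ(\beta')\le K_1n^{-1/2}$.*

*(ii) For a regular family with $\kappa<\infty$, there is $c>0$ such that*
$$\lim_{x\to\infty}\liminf_n\ \mathrm{pr}\{Q(b)\ge cr\text{ for all }b\in\Theta_n\text{ with }r\ge xn^{-1/2}\}=1.$$

*Proof.* (i) Each $N_i$ jumps at most once, so $E|\xi|^2\le A^2/(n\lambda_*^2)$. At $b=\beta'$, (7) gives
$$(|S|-2K_0/R)_+\le K_0n^{-1/2}+(|\xi|-K_0/R)_+\le K_0n^{-1/2}+R|\xi|^2/(4K_0).$$
The radii sum to at most $2\sqrt n$. Hence the maximum in $Q$ has mean at most $\{K_0+2/(\tau\lambda_*)\}n^{-1/2}$.

The compensator of $S_0(b)$ is $\int\mathbb P_nY(\tilde\lambda-\hat f)(\lambda-\hat f)\,dt$. By the projection inequality it becomes nonpositive if $\lambda$ is replaced by $g(t,Z_b)$, so it is at most $\tau A^2r/8$. The martingale part has mean absolute value at most $A/(2\sqrt n)$. Adding these bounds proves (i).

(ii) A martingale with jumps at most $a$ and predictable variation at most $\sigma^2$ exceeds $y$ with probability at most $\exp[-y^2/\{2(\sigma^2+ay)\}]$ (van de Geer, 1995). For bounded $y$ this gives
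$$\mathrm{pr}\{|\xi(b,R)|>y\}\le K\exp(-cny^2),\tag{11}$$
and the same bound holds for the martingale part of $S_0$.

Let $L=12K_0/c_1$ and $r_0\le L$. For $xn^{-1/2}\le r\le r_0$, take a power of two $R$ with $L\le Rr\le2L$. If $x\ge2L/c_2$, then $R\le c_2\sqrt n$. Choose $r_0$ small. By Lemmas 2(2), 3, 5 and 6, with probability tending to one, $J(b,R)\succeq c_1I_q$ and the last term of (8) is at most $c_1r/4$, for all these $b$. On that event,
$$Q(b)\ge c_1r-3K_0/R-c_1r/4-|\xi|\ge c_1r/2-|\xi|.$$
By (11), the probability that $|\xi|>c_1r/4$ at one of these grid points is at most $K\sum_{j\ge\lfloor x\rfloor}(j+1)^q\exp(-cj^2)$. This tends to zero as $x\to\infty$.

For $r>r_0$, the compensator of $S_0$ is at least $\int\min_f\mathbb P_nY\{\lambda-f(Z_b)\}^2dt-K\pi_n$. Finite uniform nets of $\mathcal F$ and $\Theta$ let us replace $\mathbb P_n$ by $P$, with error $o_p(1)$ uniformly in $b$. By Assumption 2 and (11), $S_0$ is bounded away from zero at all these grid points with probability tending to one. Since $\Theta$ is bounded, (ii) follows. ∎

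### B.2 Proof of Theorem 1

Part (a) follows from Lemma 8 and $Q(\bar\beta)\le Q(\beta')$.

For (b), we suppress the radius $R_n$. For any fixed $L$, let $\mathcal B_n$ be the set of points of $\Theta_n\cup\Theta_n^*$ with $r\le Lm_nn^{-1/2}$. It has $O(m_n^{2q})$ elements. Lemma 6 and Jensen's inequality give, for some $a>0$,
$$\sum_{b\in\mathcal B_n}E\int\mathbb P_nY|w(b)-w(\beta)|^2dt=O\{m_n^{2q+2}\omega(n^{-a})\}\to0.\tag{12}$$
By the martingale isometry and Doob's inequality, $\sqrt n\{\xi_t(b)-\xi_t(\beta)\}=o_p(1)$ uniformly in $t$ and $b\in\mathcal B_n$. The corresponding differences of $J_t$ and $V$ are also $o_p(1)$. Thus (8) gives, with the same uniformity,
$$\sqrt nS_t(b)=\sqrt n\,\xi_t(\beta)+J_t(\beta)\sqrt n(\beta-b)+o_p(1+\sqrt n\,r).\tag{13}$$

By (a), $\bar\beta\in\mathcal B_n$ with probability tending to one. By Lemmas 2, 5 and 7, $J^\circ\succeq V^\circ\succeq c_1I_q$ with probability tending to one, and both matrices are bounded. Consequently,
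$$\sqrt n(\hat\beta-\beta)=(J^\circ)^{-1}\sqrt n\,\xi(\beta)+o_p(1),\qquad\hat\Sigma=\Sigma^\circ+o_p(1),$$
where $\Sigma^\circ=(J^\circ)^{-1}V^\circ(J^\circ)^{-1}$.

The martingale $\sqrt n\,\xi_t(\beta)$ has jumps $O(n^{-1/2})$. Its predictable variation at $\tau$ is
$$\int\langle ww^\top\lambda/\tilde\lambda\rangle_t\,dt=V^\circ+o_p(1).$$
The matrices $J^\circ$ and $\Sigma^\circ$ are measurable at time zero. Multiplying by $(\Sigma^\circ)^{-1/2}(J^\circ)^{-1}$, or by $(a^\top\Sigma^\circ a)^{-1/2}a^\top(J^\circ)^{-1}$, therefore gives a martingale whose terminal variation tends to the identity. Rebolledo's central limit theorem (Andersen et al., 1993, Theorem II.5.1) proves (b).

For (c), fix $P$ and take $b=\beta$. Let $\rho_0(x)=\min(|x|^2,A^2)/2$, so that $\rho_0\le\rho$. If $y^c$ is the projection of $y$ onto the ball of radius $A/4$, then
$$2\rho_0(D-y)\ge|D-y^c|^2+\min(|y-y^c|^2,3A^2/4).$$
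Conditioning on $Z$ and $Y=1$, and using $\rho(e)=|e|^2/2$, shows that for every $h=h(Z)$,
$$PY\lambda^{-1}\{\rho_0(D-h)-\rho(e)-\tfrac12\rho_0(\bar D-h)\}\ge0.$$
Lemma 4 applies to this integrand. Let $h_t$ minimize $PY|h(Z)-\bar D|$ over $\mathcal H_{R_n}$. By Lemma 3 and the optimality of $\hat h$,
$$\frac12\int\mathbb P_nY\frac{\rho_0(\bar D-\hat h)}\lambda\,dt\le\int\langle\rho(\tilde D-h_t)-\rho(e)\rangle_t\,dt+o_p(1)\le K\int\mathbb P_nY|h_t-\bar D|\,dt+o_p(1).$$
The mean of the last integral tends to zero, by density of the span and dominated convergence. Since $\psi(e)=e$, we conclude that
$$\int\mathbb P_nY|w-e|^2dt=o_p(1).\tag{14}$$
Hence $J$ and $V$ tend to $\mathcal I$. By the martingale isometry, $\sqrt n\,\xi(\beta)$ differs from $n^{-1/2}\sum_i\int(e_i/\lambda_i)\,dM_i$ by $o_p(1)$. ∎

### B.3 Proof of Theorem 2

Let $\kappa>0$ on the cube $\mathcal Z_0$. Take $\Theta$ to be the unit ball, and let $\mathcal Z$ extend $\mathcal Z_0$ by $1+\sqrt p$ on every side. Split $(0,\tau]$ into equal intervals $E_1,\dots,E_d$, and put $g_0(t,z)=\mu+az_l$ for $t\in E_l$. Choose $\mu,a>0$ so that $g_0(t,\cdot)\in\mathcal F/2$ and $g_0\ge\mu/2$ on $\mathcal Z$. Set $\lambda_*=\mu/4$.

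*Step 1: a measure that identifies the link.* Let $\nu$ be the mixture over $l\ge0$ of the uniform laws on the nested dyadic grids of $\mathcal Z$, with weights proportional to $2^{-4dl}$. Each point of the level $l$ grid has mass at least $c2^{-5dl}$. Difference quotients show that, for $f\in\mathcal F$,
$$\sup_{\mathcal Z}(|f|+|\nabla f|)\le K\min_l\{2^{(5d+1)l}\nu|f|+\omega(2^{-l})\}\le K\omega\{(\nu|f|)^{1/(5d+2)}\}.\tag{15}$$

*Step 2: perturbations that are small under $\nu$.* Let $\epsilon\to0$ along a sequence on which $\epsilon^2v(\epsilon)\to\kappa$, and write $v=v(\epsilon)$. Take $2^v$ functions in $\mathcal F$ that realize all patterns of $\pm\epsilon$ on $v$ points of $\mathcal Z_0$. Choose a dyadic grid with $O(1/\epsilon)$ points whose complement has $\nu$-mass $O(\epsilon^4)$.

Classify the functions by their values on this grid, rounded to precision $\epsilon^4$. There are $\exp[O\{\epsilon^{-1}\log(1/\epsilon)\}]=\exp\{o(v)\}$ classes. By the Sauer–Shelah lemma, the largest class realizes all sign patterns on some $k\ge v/3$ points $z^1,\dots,z^k$. Half-differences within this class give functions $f_s\in\mathcal F$, $s\in\{\pm1\}^k$, such that
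$$f_s(z^j)=\epsilon s_j,\qquad\nu|f_s|\le K\epsilon^4.$$
By (15), $\iota_\epsilon=\max_s\sup_{\mathcal Z}(|f_s|+|\nabla f_s|)\to0$. Put $\theta=\epsilon/(4a)$. Discard finitely many $\epsilon$ so that $\iota_\epsilon\le\min(a,\mu/2)$ and $\theta\le1/2$.

*Step 3: the family.* With probability $1/2$, let $W=0$, $U\sim\nu$ and $C=\tau$. Otherwise draw a label $j$ uniformly from $\{1,\dots,k\}$. Given $j$, draw $U$ uniformly from $z^j+[-2\theta,2\theta]^d$, and independently draw $W$ uniformly from $\{\pm1\}^{p-d}$. Let $C=\tau$ with probability $(2+s_jW_1)/4$, and $C=0$ otherwise. Given $X$, draw $T$ independently of the label and $C$, under one of
$$P_{0,s}:\ \beta=0,\ \ g=g_0+1(t\in E_1)f_s/2;\qquad P_{1,s}:\ \beta=(\theta,0,\dots,0)^\top,\ \ g=g_0.$$
Let $\mathcal P$ contain these laws for all $s$ and all retained $\epsilon$.

Assumption 1 holds because $g\ge\mu/4$ and $g$ is constant in $t$ on each $E_l$. Assumption 3 follows from (15), since $PY|f(Z)|\ge c\nu|f|$.

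For Assumption 2, pick $t_l\in E_l$. The map $z\mapsto\{g(t_l,z)\}_{l\le d}$ has Jacobian within $a/2$ of $aI_d$. It is therefore bi-Lipschitz, and $\int\nabla g\nabla g^\top dt\succeq cI_d$. Given a label $j$ and $W$, the event $|Z_1-z^j_1|\le\theta$ has probability $1/2$. On this event the density of $Z$ does not depend on $W$, so $\mathrm{cov}(W\mid Z,j,Y=1)\succeq\frac34I_{p-d}$. The law of total variance gives $\mathcal I\succeq cI_q$.

Now suppose that $\|f(t,Z_b)-\lambda\|_P\to0$ along a sequence of laws, points $b$ and $\mathcal F$-valued functions $f$. The subjects with $W=0$ and (15) force $\int\sup_{\mathcal Z}|f-g|\,dt\to0$. Hence $\|g(t,Z_b)-g(t,Z)\|_P\to0$. By the bi-Lipschitz property and $EWW^\top=I_{p-d}/2$, we get $b-\beta\to0$. Thus $\mathcal P$ is regular.

*Step 4: the mixtures are close.* Let $\bar P_0$ and $\bar P_1$ be the averages over $s$ of the two $n$-sample laws. We reveal every label and censoring time, which can only increase their distance.

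Modify $P_{0,s}$ by replacing $f_s(U)$ with $\epsilon s_j$ for subjects labelled $j$, and with zero for the others. All hazards are bounded above and below. The Kullback–Leibler divergence between the original and modified samples is therefore at most $Kn(\epsilon^2\iota_\epsilon^2+\epsilon^4)$.

Condition on the labels, covariates and censoring times, whose joint law is the same in all the mixtures. The signs $s_j$ remain independent, so the divergence from the modified mixture to $\bar P_1$ is a sum over labels. On $E_1$, a labelled subject's hazard exceeds $g_0(t,U)$ by $\epsilon s_j/2$ in the former and by $\epsilon W_1/4$ in the latter. Subjects with $C=0$ contribute nothing.

If a label belongs to a single subject with $C=\tau$, the conditional mean of $s_j$ is $W_1/2$. The two hazard shifts then have the same mean, so the likelihood ratio is $1+O(\epsilon^2)$ and the divergence is $O(\epsilon^4)$. By convexity, each subject with a shared label contributes $O(\epsilon^2)$. The expected number of such subjects is at most $n^2/k$. Pinsker's inequality gives
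$$\mathrm{TV}(\bar P_0,\bar P_1)\le K\{n\epsilon^2(\iota_\epsilon^2+\epsilon^2+n/k)\}^{1/2}.$$
Take $n=\lceil L\epsilon^{-2}\rceil$ for a fixed $L>0$. Then, with $K$ independent of $L$,
$$\sqrt n\,\theta\to\sqrt L/(4a),\qquad\limsup\mathrm{TV}(\bar P_0,\bar P_1)\le KL\kappa^{-1/2}.\tag{16}$$

*Step 5: conclusion.* If $\kappa=\infty$, the distance tends to zero for arbitrarily large $L$. This proves (a).

Suppose that the statistics in (b) exist. Choose $K'$ such that $\mathrm{pr}(\check\sigma>K')\le1/4$ throughout $\mathcal P$ for large $n$. Let $\Phi$ be the standard normal distribution function, and put $t_n=\sqrt n(\check\beta_1-\beta_1)/\check\sigma$.

The statistic $\Phi(\sqrt n\check\beta_1/\check\sigma)$ has mean $1/2+o(1)$ under $\bar P_0$. Under $\bar P_1$ it equals $\Phi(t_n+\sqrt n\theta/\check\sigma)$, and the event $\{|t_n|\le1,\check\sigma\le K'\}$ eventually has probability at least $0.4$. For $L\le1$ its mean is thus at least $1/2+c\sqrt L-o(1)$, with $c$ independent of $L$. This contradicts (16) for small $L$. ∎

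## C Proof of Theorem 3

(a) By Lemma 8(i) and Markov's inequality, the first condition defining $\mathcal C_n$ excludes $\beta$ with probability at most $\alpha/m_n$.

For the second condition, fix the pilot sample and take $b=\beta^*$. By (7),
$$\int\Big|\sum_iH_iY_i\lambda_i\Big|\,dt\le\zeta_n.\tag{17}$$
Let $\phi$ be as in Algorithm 2, and put $u(x,\Omega)=E\phi(x+\Omega^{1/2}G)$. For $y$ with $\Omega\succeq yy^\top$, define $F(z)=u(x+zy,\Omega-yy^\top)$. If $G_1$ is standard normal, then
$$u(x+y,\Omega-yy^\top)-u(x,\Omega)-y^\top\nabla_xu(x,\Omega)=F(1)-EF(G_1)-EF'(G_1).$$
The right side vanishes for quadratic $F$. By Taylor expansion at zero, its absolute value is at most
$$\Big(\frac16+\frac{E|G_1|^3}6+\frac12\Big)\|F'''\|\le|y|^3\|\phi'''\|.$$

Apply this to each of the at most $n$ jumps of $u\{\sum_i\int_0^tH_i\,dN_i,\Omega(t)\}$. The gradients are predictable, so (17) bounds the mean of the sum of the linear terms by $\zeta_n\|\phi'\|$. Hence
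$$E\phi\{\mathcal T(\beta^*)\}\le E\phi(G)+\zeta_n\|\phi'\|+n\eta_n^3\|\phi'''\|\le\alpha(1-1/m_n).$$
Letting $\varrho\downarrow\varrho_n$ gives $\mathrm{pr}\{|\mathcal T(\beta^*)|>\varrho_n\}\le\alpha(1-1/m_n)$. This proves (a).

(b) Theorem 1(c) gives $\tilde\Sigma\to\mathcal I^{-1}$ in probability. Thus $\zeta_n$ and $n\eta_n^3$ tend to zero, and $\varrho_n^2\to\chi^2_{q,1-\alpha}$. By Lemma 8(ii), with probability tending to one, every $b\in\mathcal C_n$ has $b^*\in\mathcal B_n$, provided that $L$ is large. The argument for Lemma 8(i) gives $Q=O_p(n^{-1/2})$ at each of the boundedly many points of $\Theta_n$ within $xn^{-1/2}$ of $\beta$. So, with probability tending to one, the first condition excludes no point of $\mathcal W_n(1)$.

It remains to show that, uniformly in $b\in\mathcal B_n\cap\Theta_n^*$,
$$\mathcal T(b)=\sqrt n\,\mathcal I^{1/2}(\hat\beta-b)+o_p(1+\sqrt n\,r).\tag{18}$$
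Let $\mathcal I_t$ be the integral in (2) stopped at $t$, and put $\mathcal S_t=n^{-1/2}\sum_i\int_0^t(e_i/\lambda_i)\,dM_i$. By (12)–(14), Doob's inequality and the law of large numbers, uniformly in $t$ and $b$,
$$\sqrt nS_t(b)=\mathcal S_t+\mathcal I_t\sqrt n(\beta-b)+o_p(1+\sqrt n\,r),\tag{19}$$
$$O_t:=\frac1n\sum_i\int_0^t\tilde\Sigma^{1/2}\frac{w_iw_i^\top}{\tilde\lambda_i^2}\tilde\Sigma^{1/2}dN_i=\mathcal I^{-1/2}\mathcal I_t\mathcal I^{-1/2}+o_p(1).$$

We now show that the projections $\Pi(t)$ have a negligible effect. An eigenvector of $\Omega$ with eigenvalue below $\eta_n^2$ is orthogonal to all later $H_i$, so it remains such an eigenvector. Therefore
$$I_q-\Pi(t)=\sum_{j:\,t_j<t}a_ja_j^\top$$
for at most $q$ orthonormal vectors $a_j$ and ordered times $t_j$, with $a_j^\top\Omega(t_j)a_j<\eta_n^2$. Put $l_j=a_j^\top(O_\tau-O_{t_j})a_j$. The Cauchy–Schwarz inequality gives
$$\|I_q-\Omega(t)-O_t\|\le2\Big(\mathrm{tr}\,O_\tau\sum_{j:\,t_j<t}l_j\Big)^{1/2}.$$
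Taking $t=t_j$ yields
$$l_j\le\|O_\tau-I_q\|+\eta_n^2+2\{\mathrm{tr}\,O_\tau\,(l_1+\dots+l_{j-1})\}^{1/2}.$$
By induction every $l_j$ is $o_p(1)$, and so is $\Omega(\tau)$, uniformly in $b$.

Put $y_j=\mathcal I^{-1/2}a_j$. Then $y_j^\top(\mathcal I-\mathcal I_{t_j})y_j=o_p(1)$, and positive semidefiniteness gives $y_j^\top(\mathcal I-\mathcal I_{t_j})=o_p(1)$. By Rebolledo's theorem, the process $(y,t)\mapsto y^\top(\mathcal S_\tau-\mathcal S_t)$ converges weakly on compact sets to a continuous Gaussian process with variance $y^\top(\mathcal I-\mathcal I_t)y$. Almost surely the limit vanishes on the closed set where this variance is zero. Hence $y_j^\top(\mathcal S_\tau-\mathcal S_{t_j})=o_p(1)$ uniformly. Finally,
$$\sum_i\int H_i\,dN_i=\sqrt n\,\tilde\Sigma^{1/2}S(b)-\sqrt n\sum_ja_ja_j^\top\tilde\Sigma^{1/2}\{S(b)-S_{t_j}(b)\}.$$
By (19), the second term is $o_p(1+\sqrt n\,r)$. Applying (19) and Theorem 1(c) to the first term gives (18). ∎

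## D Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Suppose that $PY|f(Z)|\le x$ with $0<x\le1$; for larger $x$ the claim is trivial. Partition $\mathcal Z$ into cubes of side $s\asymp x^{1/4}$. Consider a cube on which $|\nabla f|$ somewhere exceeds $K'\omega(s)$, with $K'$ large. One partial derivative exceeds $s$ in absolute value throughout this cube, so the part of it where $|f|\le s^3$ has volume at most $2s^{d+1}$. These parts have total probability at most $Ks$. Also $PY1(|f|>s^3)\le x/s^3\le Ks$. Therefore $PY|\nabla f(Z)|\le K\omega(s)$. ∎

*Proof of Proposition 1.* Take $k=v(\epsilon)$ points as in the definition of $v$, and identify functions with their vectors of values. Fix $x>0$. Let $\Pi$ project onto the orthogonal complement of a minimal $x$-net of $\mathcal D$, and let $G\sim N(0,I_k)$. Since $\Pi_{jj}^{1/2}\ge\Pi_{jj}$,
$$c\epsilon\{k-\mathcal N(x)\}\le\epsilon E\|\Pi G\|_1\le E\sup_{f\in\mathcal F}G^\top\Pi f=E\sup_{f\in\mathcal D}|G^\top\Pi f|.$$
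Subtracting the nearest net element from $f$ leaves $\Pi f$ unchanged. Dudley's inequality therefore bounds the right side by $\sqrt k\,j(x)$, where $j(x)=K\int_0^x\{\log2\mathcal N(y)\}^{1/2}dy$. Hence
$$\epsilon^2k\le\max\{2\epsilon^2\mathcal N(x),Kj(x)^2\}.$$
Let $\epsilon\to0$ and then $x\to0$. ∎
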